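# Reversing Inequalities in the Linear Feasibility Problem: A Sharp Spectral Bound for the Hoffman Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee of the *Sampling Kaczmarz Motzkin* (SKM) method depends on the Hoffman constant $L$ of the system being solved. Reversing some of the inequalities can change $L$ drastically, although it leaves the spectrum of $A^TA$ unchanged. We study this dependence for right-hand sides in the range of $A$. For every matrix, we show that $1/L$ under random reversals has the same distribution, up to a factor of two in probability, as the smallest singular value of a random half of the rows. Here $1/L$ is read as zero when the solution is not unique. For deterministic matrices with leverage scores at most $\ell<1/2$ and polynomially small cross-leverage scores, we prove that almost all reversals satisfy
$$L^{-2}\ge\Big(\tfrac12-\sqrt{\ell(1-\ell)}-o(1)\Big)\lambda_{\min}(A^TA).$$
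The constant is optimal for every $\ell$, even if the directions of the inequalities may be chosen freely. In particular, the threshold $\ell=1/2$ is exact.

***Keywords:*** Kaczmarz Method, Motzkin Method, Hoffman Constant, Leverage Scores, Sign-Invariant Model

***MSC 2020:*** 90C05, 65F10, 15A39, 60B20

## 1 Introduction

Our subject is the family of *Linear Feasibility* (LF) problems
$$\epsilon_i(a_i^Tx-b_i)\le0,\qquad i=1,\dots,m,\tag{1}$$
where $a_i^T$ are the rows of $A\in\mathbb R^{m\times n}$ and the *orientation* $\epsilon\in\{\pm1\}^m$ records the direction of each inequality. Unless stated otherwise, we assume that (i) $A$ has rank $n$ and no zero rows, and (ii) $b=Ax^*$ for some $x^*$. By Farkas' lemma, (ii) holds exactly when all $2^m$ systems are feasible.

For equations, the randomized Kaczmarz method converges at a rate governed by the smallest eigenvalue $\lambda_{\min}$ of $A^TA$ [1]. For inequalities, the guarantees for Motzkin's method [2], the randomized method [3] and their common generalization SKM [4] involve the Hoffman constant $L$ [5] instead. General formulas for Hoffman constants take a maximum over exponentially many submatrices [6].

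Morshed, Islam and Noor-E-Alam [7] proposed an accelerated SKM method (ASKM) and stated a rate in terms of the spectrum of $A^TA$. No such rate can hold for all systems. For the triangle $\pm x_1\cos\phi+x_2\sin\phi\le0$, $-x_2\le1$, the spectrum tends to $\{1,2\}$ as $\phi\to0$. The point $(0,1)$ is at distance one from the triangle, yet any fixed number of SKM or ASKM steps moves it by only $O(\phi)$.

A spectral rate is the same for every orientation, and the random test problems of [7] satisfy (ii). This suggests a question. *For which matrices, and for how many orientations, does (1) still determine $x^*$ with $L^{-2}$ comparable to $\lambda_{\min}$?*

For rows in general position, Wendel [8] counted the orientations that determine $x^*$. They become the majority at $m=2n$, but the count says nothing about conditioning. Precise estimates are known for Gaussian matrices [9, 10] and, to leading order, for matrices with independent entries [11]. For a fixed matrix, chaining methods such as [12] lose logarithmic factors. The theorem of Marcus, Spielman and Srivastava [13] and the recent results [14, 15] avoid logarithms, but they concern the two-sided norms $\|Ax\|_p$.

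In this work, we compare the Hoffman constant of (1) with the smallest singular value of a random half of the rows, for every matrix. We then find the optimal spectral bound for all incoherent matrices. Its constant is the lower edge of Wachter's law [16]. Haikin, Zamir and Gavish [17] observed this law numerically for random subsets of deterministic frames, and convergence of the bulk spectrum is known under incoherence assumptions [18]. We need the smallest eigenvalue, and we give a self-contained proof of the required bound.

Section 2 fixes notation and describes two algorithms. Section 3 contains the main theorems and their proofs. Section 4 applies them to several classes of test instances, and Section 5 concludes.

## 2 Oriented Systems and Algorithms

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For vectors, $y^+$, $|y|$ and the product $y\circ z$ are taken entrywise. Let $A_S$ consist of the rows indexed by $S\subseteq\{1,\dots,m\}$, and put
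$$\mu(\epsilon)=\min_{\|x\|=1}\|(\epsilon\circ Ax)^+\|,\qquad \sigma(S)=\min_{\|x\|=1}\|A_Sx\|.$$
Note that $\mu(-\epsilon)=\mu(\epsilon)$. Random $\epsilon$ and $S$ are always uniformly distributed.

The Hoffman constant of (1) is the least $L$ such that $d(x,P)\le L\|(\epsilon\circ(Ax-b))^+\|$ for all $x$, where $P$ is the feasible set. Thus $P=\{x^*\}$ exactly when $\mu(\epsilon)>0$, and in that case $L=1/\mu(\epsilon)$.

Let $U=A(A^TA)^{-1/2}$ have rows $u_i^T$, and let $H=UU^T$. The numbers $\ell_i=H_{ii}$ are the *leverage scores*. We write $A\in\mathcal A(\ell,\kappa)$ if
$$\ell_i\le\ell\quad\text{for all }i,\qquad |H_{ij}|\le m^{-\kappa}\quad\text{for all }i\ne j.$$
Finally, for $0<\ell\le1/2$, let
$$c(\ell)=\tfrac12-\sqrt{\ell(1-\ell)}=\tfrac12\big(\sqrt{1-\ell}-\sqrt\ell\big)^2 .$$

### 2.2 Algorithms

**Algorithm 1 (SKM [4] applied to (1), with unit rows).** For $k=0,1,\dots$:

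1. Draw $\beta$ distinct rows uniformly at random.
2. Among them, let $i$ maximize $\epsilon_i(a_i^Tx_k-b_i)$.
3. Set $x_{k+1}=x_k-\big(\epsilon_i(a_i^Tx_k-b_i)\big)^+\epsilon_ia_i$.

The next procedure is used only in the analysis.

**Algorithm 2 (Signed elimination).** Given a symmetric $B\in\mathbb R^{m\times m}$, set $K=B$. While unused indices remain:

1. Draw an unused index $i$ and a sign $s_i$, uniformly and independently.
2. Record the *pivot* $1-s_iK_{ii}$, and stop if it is zero.
3. Put $\xi=1/(s_i-K_{ii})$ and $k_i=Ke_i$. Replace $K$ by $K+\xi k_ik_i^T$, and then set row and column $i$ to zero.

This is Gaussian elimination on $\operatorname{diag}(s)-B$ in random order. Hence the product of the pivots recorded so far is
$$\det(I-TB),\qquad\text{where } T=\sum_{i\text{ used}}s_ie_ie_i^T.\tag{2}$$

## 3 Convergence Analysis

For unit rows and any sample size $\beta$, De Loera, Haddock and Needell [4] proved that Algorithm 1 satisfies
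$$\mathbb E\,d(x_k,P)^2\le\Big(1-\frac1{mL^2}\Big)^kd(x_0,P)^2.\tag{3}$$
The following theorems determine when $L^{-2}$ can be replaced by a multiple of $\lambda_{\min}$.

**Remark 1.** The link between minima of quadratic forms on cones and eigenvectors of submatrices is classical; see [19]. Counting over sign changes goes back to [8] and to the sign-invariant model of linear programming [20]. Lemma 6 is in the spirit of martingale analyses of random-order elimination [21] and of resolvents [22]. The weights in Lemma 7 are those of the coherent potential approximation [23]. The construction for Theorem 3 was suggested by the tree-supported vectors of [24].

**Theorem 1.** *For every $A$ there is a one-to-one map from the pairs $\{\epsilon,-\epsilon\}$ to the subsets $S$ such that $\mu(\epsilon)=\sigma(S)$. Consequently, $\mathbb P[\mu(\epsilon)\in Z]\le2\,\mathbb P[\sigma(S)\in Z]$ for every $Z\subseteq\mathbb R$. Moreover, for all $t\ge0$,*
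$$\mathbb P[\sigma(S)\le t]\ \le\ \mathbb P[\mu(\epsilon)\le t]\ \le\ 2\,\mathbb P[\sigma(S)\le t].\tag{4}$$

**Theorem 2.** *Fix $0<\ell<1/2$, $\kappa>0$ and $0<c<c(\ell)$. There is $C=C(\ell,\kappa,c)$ such that, for every $A\in\mathcal A(\ell,\kappa)$, all but a fraction $C/m$ of the orientations satisfy*
$$\|(\epsilon\circ Ax)^+\|^2\ge c\,\|Ax\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{5}$$
*For these orientations, $P=\{x^*\}$ and $L^{-2}\ge c\lambda_{\min}$. If the rows have unit norm, Algorithm 1 satisfies*
$$\mathbb E\|x_k-x^*\|^2\le\Big(1-\frac{c\,\lambda_{\min}}m\Big)^k\|x_0-x^*\|^2 .$$

**Theorem 3.** *Fix $0<\ell\le1/2$ and $\delta>0$. There are $\kappa>0$ and arbitrarily large matrices $A\in\mathcal A(\ell,\kappa)$ with $A^TA=I$ such that every orientation has $\mu(\epsilon)^2\le c(\ell)+\delta$.*

We prepare the proofs with five lemmas. The first two concern Theorem 1, the next two Theorem 2, and the last Theorem 3.

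**Lemma 4.** *Let $E$ be symmetric. Suppose that every matrix $M_S=A_S^TA_S+E$ has simple eigenvalues and no eigenvector orthogonal to a row of $A$. Let $x$ minimize*
$$f_\epsilon(x)=\|(\epsilon\circ Ax)^+\|^2+x^TEx$$
*on the unit sphere, and put $S=\{i:\epsilon_ia_i^Tx>0\}$. Then $f_\epsilon(x)=\lambda_{\min}(M_S)$, and $S$ determines $\epsilon$ up to a global sign.*

*Proof.* The function $f_\epsilon$ is continuously differentiable, with gradient $2M_Sx$ at $x$. Thus $x$ is an eigenvector of $M_S$, and by hypothesis $a_i^Tx\ne0$ for all $i$. It follows that $f_\epsilon$ agrees with the quadratic form of $M_S$ near $x$.

A local minimizer of a quadratic form on the sphere is an eigenvector for its smallest eigenvalue. Therefore $S$ determines $x$ up to sign. Finally, $\epsilon_i=\operatorname{sign}(a_i^Tx)$ for $i\in S$, and $\epsilon_i=-\operatorname{sign}(a_i^Tx)$ for $i\notin S$. ∎

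**Lemma 5.** *Let $F$ be continuous on the unit sphere, and write $t=a^Tx$. Draw $\varphi$ uniformly from $\{(t^+)^2,((-t)^+)^2\}$ and $\psi$ uniformly from $\{0,t^2\}$. Then $\min(F+\varphi)$ is stochastically at most $\min(F+\psi)$.*

*Proof.* Let $g_\pm$ and $h_\pm$ be the minima of $F$ and $F+t^2$ on the hemispheres $\pm t\ge0$. By symmetry, assume $g_+\le g_-$. The two values of $\min(F+\psi)$ are $g_+$ and $\min(h_+,h_-)$. The two values of $\min(F+\varphi)$ are $\min(g_+,h_-)=g_+$ and $\min(h_+,g_-)\le\min(h_+,h_-)$. ∎

**Lemma 6.** *Fix $0<r<1$ and $\theta,\kappa>0$. Let $B$ be symmetric with $\|B\|\le\theta$. Suppose that all its entries are at most $\theta m^{-\kappa}$ in absolute value and all its rows have squared norm at most $r$. Then all pivots in Algorithm 2 are positive with probability at least $1-C/m$, where $C=C(r,\theta,\kappa)$.*

*Proof.* We may assume that $m$ is large. Put
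$$\eta=m^{-\kappa/2},\quad M=m^{\kappa/8},\quad\gamma=\frac{1-r}2,\quad \pi_N=\prod_{k=N+1}^m\Big(1-\frac\gamma k\Big),\quad R_N=r\pi_N+m^{-\kappa/4}.$$
Since $\pi_N-\pi_{N-1}=\gamma\pi_N/N$, we have
$$\eta M\le R_N\le1-\gamma,\qquad\sum_{N=1}^m\frac{R_N}N\le\frac1\gamma+1.\tag{6}$$

Write $r_j=\|k_j\|^2$. Call a state with $N$ unused indices *good* if
$$\text{(a) }\max_{j,k}|K_{jk}|\le\eta,\qquad\text{(b) }\|K\|\le M,\qquad\text{(c) }\max_jr_j\le R_N .$$
The initial state is good, and a pivot taken in a good state is positive. Freeze the process at the first state that is not good. We bound the probability that this state violates each condition.

In a good state, conditionally on the index $i$,
$$|\xi|\le2,\qquad|\mathbb E\xi|\le2|K_{ii}|,\qquad\mathbb E\xi^2\ge1.$$
Below, a prime denotes the value after one step from a good state, and one-step expectations are conditional on that state.

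*Condition (a).* Let $p$ be the least positive even integer with $p^p\ge m^2$. Then $p\to\infty$, $p=o(\log m)$ and $2p\eta\le1$. Put $\Phi=\sum_{j,k}K_{jk}^p$. Zeroing a row and column does not increase $\Phi$.

Expand $(K_{jk}+\xi K_{ji}K_{ik})^p$ by the binomial theorem. For the terms of order $d\ge2$, use
$$|K_{jk}|^{p-d}|K_{ik}|^d\le K_{jk}^p+K_{ik}^p,\qquad\sum_{d\ge2}\binom pd(2|K_{ji}|)^d\le4p^2K_{ji}^2 .$$
This gives
$$\mathbb E\Phi'-\Phi\le\frac1N\sum_{i,j,k}\Big[2p\,|K_{ii}|\,|K_{jk}|^{p-1}|K_{ji}K_{ik}|+4p^2K_{ji}^2\big(K_{jk}^p+K_{ik}^p\big)\Big].$$
We have $|K_{ii}|\le\Phi^{1/p}$ and $\sum_i|K_{ji}K_{ik}|\le R_N$. By Hölder's inequality,
$$\sum_{j,k}|K_{jk}|^{p-1}\le m^{2/p}\Phi^{1-1/p}\le p\,\Phi^{1-1/p}.$$
Hence $\mathbb E\Phi'\le(1+10p^2R_N/N)\Phi$. By (6), the final value of $\Phi$ has expectation at most $e^{Cp^2}m^2(\theta m^{-\kappa})^p$. By Markov's inequality, (a) is violated with probability at most
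$$m^2\big(\theta e^{Cp}m^{-\kappa/2}\big)^p\le1/m.$$

*Condition (b).* Fix an even integer $q\ge16/\kappa$, and put $\Psi=m+\operatorname{tr}K^q$. Zeroing a row and column does not increase a Schatten norm, so it suffices to expand $\operatorname{tr}(K+\xi k_ik_i^T)^q$.

The linear term is $q\xi(K^{q+1})_{ii}$, whose expectation is at most $2q\eta M\Psi/N$. A word containing $d\ge2$ rank-one factors has trace
$$\xi^d\prod_{l=1}^dk_i^TK^{n_l}k_i,\qquad\text{with }\sum_ln_l=q-d.$$
Apply Hölder's inequality to the spectral measure of $K$ at $k_i$, which has mass $r_i\le R_N\le1$. With $|K|=(K^2)^{1/2}$, the absolute value of this trace is at most
$$2^dr_i^{d-1}\big(|K|^{q-d+2}\big)_{ii}\le2^dR_N\big(1+(K^q)_{ii}\big).$$
Thus $\mathbb E\Psi'\le(1+CR_N/N)\Psi$, and the final value of $\Psi$ has expectation at most $Cm$. Condition (b) is violated with probability at most $Cm/M^q\le C/m$.

*Condition (c).* Fix $j$. Since $1+\xi K_{ii}=s_i\xi$,
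$$r_j'\le\sum_{k\ne i}(K_{jk}+\xi K_{ji}K_{ik})^2=r_j+X,\qquad X=2\xi K_{ji}(K^2)_{ji}-\xi^2K_{ji}^2(1-r_i).\tag{7}$$
We have $|(K^2)_{ji}|\le1$, $\sum_i(K^2)_{ji}^2=\|Kk_j\|^2\le M^2$ and $1-r_i\ge\gamma$. Therefore
$$\mathbb EX\le\frac{4\eta M-\gamma r_j}N,\qquad|X|\le8\eta,\qquad\mathbb EX^2\le\frac{64\eta^2M^2}N .$$
Let $Z_N=X-\mathbb EX$ for the step taken with $N$ unused indices, and let $Z_N=0$ after freezing. Iterating (7), up to and including the first state that is not good, we obtain
$$r_j^{(N)}\le r\pi_N+4\eta M(1+\log m)+\sum_{k>N}\frac{\pi_N}{\pi_{k-1}}Z_k .$$
The middle term is less than $\frac12m^{-\kappa/4}$. The last sum has martingale increments bounded by $w=16\eta$ and total conditional variance at most $v=64m^{-3\kappa/4}(1+\log m)$.

By Freedman's inequality [25], this sum exceeds $u$ with probability at most $\exp(-u^2/(2v+2wu))$. Take $u=\frac12m^{-\kappa/4}$ and sum over $j$ and $N$. Condition (c) is then violated with probability at most $1/m$. ∎

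**Lemma 7.** *Under the hypotheses of Theorem 2, $U_S^TU_S\succ cI$ with probability at least $1-C/m$.*

*Proof.* Choose $0<\theta<1/\sqrt{\ell(1-\ell)}$ so close to the upper limit that
$$c_\theta:=\tfrac12-\tfrac12\big(\theta^{-1}+\theta\ell(1-\ell)\big)\ge c.$$
Since $\ell<1/2$, we have $\theta\ell<1$.

Put $\Lambda=\operatorname{diag}(\ell_i)$ and $B=\theta(H-\Lambda)$. Then $\|B\|\le\theta$. Because $H^2=H$, row $i$ of $B$ has squared norm
$$\theta^2\ell_i(1-\ell_i)\le\theta^2\ell(1-\ell)<1.$$
So Lemma 6 applies. Suppose that all pivots are positive.

With $T$ as in (2), let $W=-\theta(I+\theta T\Lambda)^{-1}T$. After every step,
$$\det(I+U^TWU)=\det(I+WH)=\frac{\det(I-TB)}{\det(I+\theta T\Lambda)}>0 .$$
The matrix $I+U^TWU$ starts at $I$ and changes by rank one at each step. A symmetric rank-one change of a positive definite matrix creates at most one nonpositive eigenvalue. The matrix therefore stays positive definite, and at the end
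$$\sum_i\Big(1-\frac{\theta s_i}{1+\theta s_i\ell_i}\Big)u_iu_i^T\succ0 .$$

The set $S=\{i:s_i=-1\}$ is uniformly distributed. The coefficients above are at most $w_+=1+\theta/(1-\theta\ell)$ on $S$, and at most $w_-=1-\theta/(1+\theta\ell)$ off $S$. Hence
$$w_+U_S^TU_S+w_-(I-U_S^TU_S)\succ0.$$
Since $-w_-/(w_+-w_-)=c_\theta$, the lemma follows. ∎

**Lemma 8.** *Let $q\ge2$, $p=q^3$, $\Delta=2^q\binom pq$ and $\omega=\sqrt{p/(q\Delta)}$. Let the columns of $G\in\mathbb R^{p\times\Delta}$ be all vectors with exactly $q$ nonzero entries, each equal to $\pm\omega$. Then the rows $g_k$ of $G$ are orthonormal, and every $z\in\{\pm1\}^\Delta$ satisfies*
$$\frac1p\sum_{k=1}^p\|G(z\circ|g_k|)\|^2\le\frac2q .$$

*Proof.* Each row has $\Delta q/p$ nonzero entries, and distinct rows are orthogonal by sign symmetry.

Consider the $p\times p$ matrix with columns $G(z\circ|g_k|)$. Its diagonal is $\omega Gz$, which has squared norm at most $\omega^2\Delta=p/q$. Each off-diagonal entry has absolute value at most
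$$\langle|g_k|,|g_l|\rangle=\frac{q-1}{p-1}\le\frac qp.$$
The squares of the off-diagonal entries therefore sum to at most $q^2=p/q$. ∎

**Remark 2.** The factor two in (4) cannot be reduced. If $A$ is a single column of ones, then $\mathbb P[\mu=0]=2^{1-m}$ and $\mathbb P[\sigma=0]=2^{-m}$.

*Proof (**Theorem 1**).* The hypothesis of Lemma 4 holds for Lebesgue-almost every symmetric $E$. For such an $E$, choose one orientation from each pair and one minimizer for it. Lemma 4 gives a one-to-one map from pairs to subsets with $\min f_\epsilon=\lambda_{\min}(M_S)$.

There are finitely many possible maps, so one of them occurs along a sequence $E\to0$. Passing to the limit gives $\mu(\epsilon)=\sigma(S)$. There are $2^{m-1}$ pairs and $2^m$ subsets, so both upper bounds follow.

For the lower bound in (4), apply Lemma 5 to one row at a time, conditioning on the choices for all other rows. After $m$ replacements, $\|A_Sx\|^2$ has become $\|(\epsilon\circ Ax)^+\|^2$. ∎

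*Proof (**Theorem 2**).* Apply Theorem 1 to $U$ and use Lemma 7. Outside a fraction $2C/m$ of the orientations, $\|(\epsilon\circ Uy)^+\|^2\ge c\|y\|^2$ for all $y$. Taking $y=(A^TA)^{1/2}x$ gives (5). Hence $\mu(\epsilon)^2\ge c\lambda_{\min}$, and (3) gives the rate. ∎

*Proof (**Theorem 3**).* Fix an integer $h>1/(\ell\delta)$ and put $\tau=\sqrt{1-\ell}$. Take $G$ from Lemma 8 and let $q\to\infty$. All $o(1)$ terms below are uniform in the orientation.

*The matrix.* Let $n=\Delta^h$, and for $0\le j\le h$ put
$$V_j=I_\Delta^{\otimes j}\otimes G^{\otimes(h-j)},\qquad Q_j=V_j^TV_j .$$
The $Q_j$ are increasing orthogonal projections with $Q_h=I$. Set $Q_{-1}=0$. Form $A$ by stacking the blocks $\tau^jV_j$ for $0\le j\le h$, followed by a tail of $n$ copies of $\tau^{h+1}(\ell n)^{-1/2}I_n$. Summing a geometric series gives
$$(A^TA)^{-1}=\ell\sum_{j=0}^h\tau^{-2j}(Q_j-Q_{j-1}).$$

A row of block $j$ has norm $\tau^j$ and lies in the range of $Q_j$, so its leverage score is at most $\ell$. A tail row has leverage score at most $1/n$. Since $H_{ik}^2\le H_{ii}H_{kk}$, every entry of $H$ involving a tail row is at most $n^{-1/2}$ in absolute value.

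The other blocks of $H$ are linear combinations of the matrices $V_jQ_lV_k^T$, with coefficients independent of $q$. Each of these is a tensor product of identities and copies of $G$, $G^T$ and $G^TG$. A product consisting only of identities has $j=k$ and affects only the diagonal of $H$. Every other product has entries bounded by $\max(\omega,q\omega^2)\le\Delta^{-1/3}$ for large $q$. Since $m\le2\Delta^{2h}$, we get $A\in\mathcal A(\ell,1/(7h))$ for large $q$.

*The test vector.* Fix any orientation, and let $\epsilon^{(j)}$ be its part on block $j$. Let $G_j$ denote $G$ acting on the $j$th tensor factor, so that $V_{j-1}=G_jV_j$. Draw $k_1,\dots,k_h$ independently and uniformly from $\{1,\dots,p\}$. Put $t_0=e_{k_1}\otimes\dots\otimes e_{k_h}$, and for $1\le j\le h$ define
$$y_j=G_j^Tt_{j-1},\qquad t_j=\tau y_j-\sqrt\ell\,\epsilon^{(j)}\circ|y_j|,\qquad d_j=G_j\big(\epsilon^{(j)}\circ|y_j|\big).$$
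Since $\tau+\sqrt\ell\le\sqrt2$, induction gives the entrywise bound
$$|t_{j-1}|\le2^{(j-1)/2}\,|g_{k_1}|\otimes\dots\otimes|g_{k_{j-1}}|\otimes e_{k_j}\otimes\dots\otimes e_{k_h}.$$
Consequently,
$$\|d_j\|^2\le2^{j-1}\sum_{i_1,\dots,i_{j-1}}G_{k_1i_1}^2\cdots G_{k_{j-1}i_{j-1}}^2\,\big\|G(z\circ|g_{k_j}|)\big\|^2,$$
where $z$ is the restriction of $\epsilon^{(j)}$ to the indices $(i_1,\dots,i_{j-1},\,\cdot\,,k_{j+1},\dots,k_h)$. This restriction does not depend on $k_j$. Averaging over $k_j$ and using Lemma 8 gives $\mathbb E\|d_j\|^2\le2^j/q$. We may therefore fix $k_1,\dots,k_h$ so that every $\|d_j\|$ is $o(1)$.

*Its residual.* We have $\|y_j\|=\|t_{j-1}\|$ and
$$\langle y_j,\epsilon^{(j)}\circ|y_j|\rangle=\langle t_{j-1},d_j\rangle=o(1).$$
So, up to $o(1)$, the squared norm of $y_j$ is divided equally between the coordinates where $\epsilon^{(j)}\circ y_j$ is positive and those where it is negative. On these two sets, $t_j$ equals $(\tau-\sqrt\ell)y_j$ and $(\tau+\sqrt\ell)y_j$ respectively, and $\tau\ge\sqrt\ell$. By induction, for $1\le j\le h$,
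$$\|t_j\|^2=1+o(1),\qquad\|(\epsilon^{(j)}\circ t_j)^+\|^2=c(\ell)+o(1).$$

Take $x=\tau^{-h}t_h$. Because $G_jt_j=\tau t_{j-1}-\sqrt\ell\,d_j$, block $j$ of $Ax$ is within $o(1)$ of $t_j$ in norm. Block $0$ and the tail together have squared norm $1+\tau^2/\ell+o(1)=1/\ell+o(1)$. Thus, for large $q$,
$$\frac{\|(\epsilon\circ Ax)^+\|^2}{\|Ax\|^2}\le c(\ell)+\frac1{\ell h}+o(1)\le c(\ell)+\delta.$$
Replacing $A$ by $U$ preserves $H$ and the range of $A$, which completes the proof. ∎

## 4 Test Instances

We consider three classes of matrices. All values in this section are derived analytically.

### 4.1 Deterministic incoherent matrices

An equiangular tight frame of $m$ unit vectors in $\mathbb R^n$ belongs to $\mathcal A(n/m,1/2)$ and has $\lambda_{\min}=m/n$. Theorem 2 therefore covers all such frames with $m/n$ bounded below by a constant greater than two.

For another example, let $m\equiv1\pmod 3$ be prime. Take the columns $\cos(2\pi jk/m)$ and $\sin(2\pi jk/m)$, where $j=1,\dots,m$ indexes the rows and $k$ runs over the nonzero cubes modulo $m$ up to sign. The Gauss sum bound places this matrix in $\mathcal A(1/3,1/2)$. After normalizing the rows, SKM has contraction factor at most $1-0.028/n$ for all but a fraction $O(1/m)$ of the orientations.

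### 4.2 Arbitrary matrices

**Corollary 9.** *Suppose that $\ell_i\le\ell$ for all $i$, and let $0\le c<1/2$. With $\operatorname{Ent}$ denoting binary entropy in bits,*
$$\mathbb P\Big[\min_{x\ne0}\frac{\|(\epsilon\circ Ax)^+\|^2}{\|Ax\|^2}\le c\Big]\le2n\cdot2^{-(1-\operatorname{Ent}(c))/\ell}.$$

*Proof.* Write $I-2U_S^TU_S=\sum_iX_i$, where $X_i=s_iu_iu_i^T$ and the signs are independent. Tropp's bound [26] states that, for $\theta>0$,
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le e^{-\theta t}\operatorname{tr}\exp\sum_i\log\mathbb Ee^{\theta X_i}.$$
By convexity of $\log\cosh$, we have $\log\mathbb Ee^{\theta X_i}\preceq\ell^{-1}\log\cosh(\theta\ell)\,u_iu_i^T$. Take $t=1-2c$, optimize over $\theta$, and apply Theorem 1 to $U$. ∎

Thus, for fixed $\delta>0$ and $n\to\infty$, a random orientation gives a spectral rate with high probability whenever $\ell\le(1-\delta)/\log_2n$. This threshold is exact. For $k$ stacked identity matrices, $\ell=1/k$ and $\mathbb P[\mu=0]=1-(1-2^{1-k})^n$. The same example shows that the off-diagonal hypothesis of Theorem 2 cannot be omitted.

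### 4.3 Random matrices

If the rows of $A$ are independent and symmetrically distributed, Theorem 1 applies to $Ax\le b$ itself. Let $A$ be Gaussian with $n/m\to y\in(0,1/2)$. The smallest singular value of a proportionally tall $k\times n$ Gaussian matrix is $\sqrt k-\sqrt n+o(\sqrt n)$ [27]. We therefore recover the Gaussian limit (compare [10, 11])
$$\frac{L^{-2}}{\lambda_{\min}}\to\bigg(\frac{\sqrt{1/2}-\sqrt y}{1-\sqrt y}\bigg)^2\quad\text{in probability}.$$
At the aspect ratios of the $5000\times1000$ and $8000\times2000$ instances of [7], this equals $0.221$ and $0.172$. The counting argument also reaches the critical range $m\approx2n$, where leading-order estimates give no bound on $L$.

**Corollary 10.** *Let $m\ge n$, let $A$ have independent, identically distributed, symmetric subgaussian entries of variance one, and let $b$ lie in its range. Assumption (i) is not required. For all $t>0$,*
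$$\mathbb P[L\ge t]\le C/t+4e^{-cn},$$
*where $C,c>0$ depend only on the distribution of the entries.*

*Proof.* First fix $A$, and let
$$\nu(\epsilon)=\min\{\|A^Tz\|:\|z\|=1,\ \epsilon\circ z\ge0\}.$$
The difference $v$ between a point $x$ and its projection on $P$ equals $A^Tz$, where $\epsilon\circ z\ge0$ and $z$ is supported on the constraints active at the projection. Hence $\|v\|^2\le\|z\|\,\|(\epsilon\circ(Ax-b))^+\|$, which gives $L\le1/\nu$. So $L\le1/\max(\mu,\nu)$.

The argument of Lemma 4 also applies to $\nu$. Replace $AA^T$ by a generic symmetric perturbation $M$, and let $z$ be a minimizer with support $S$. Then $z_S$ is an eigenvector for the smallest eigenvalue of $M_{SS}$, and this eigenvalue is simple. For $i\notin S$, optimality gives $\epsilon_i(Mz)_i\ge0$, and genericity makes the inequality strict. So $S$ determines $\pm\epsilon$. In the limit we obtain a one-to-one map with $\nu(\epsilon)^2=\lambda_{\min}(A_SA_S^T)$.

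Let $s(S)$ be the $\min(|S|,n)$th largest singular value of $A_S$, with $s(\emptyset)=\infty$. If the rows are in general position and $\mu=0$, then a nonzero solution of $\epsilon\circ Ax\le0$ can be perturbed to a strict one, so $\nu>0$. Applying the two maps to the events $0<\mu\le u$ and $0<\nu\le u$ gives
$$\mathbb P[\max(\mu,\nu)\le u]\le4\,\mathbb P[s(S)\le u].\tag{8}$$
By continuity, (8) holds for every $A$.

Rudelson and Vershynin [28] proved that an $N\times d$ matrix with the given entries and $N\ge d$ satisfies
$$\mathbb P\big[\sigma_{\min}\le\alpha(\sqrt N-\sqrt{d-1})\big]\le(C\alpha)^{N-d+1}+e^{-cN}\qquad(\alpha>0).$$
Condition on $|S|=k$, and put $j=|k-n|+1$ and $w=2Cu\sqrt m$. Then $s(S)\le u$ has probability at most $\min\{1,(w/j)^j\}+e^{-cn}$. We also have $\mathbb P[|S|=k]\le m^{-1/2}$ and $\sum_{j\ge1}\min\{1,(w/j)^j\}\le4w$. Averaging (8) over $A$ and taking $u=1/t$ finishes the proof. ∎

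## 5 Conclusion

We have shown that a random orientation of a consistent linear system is conditioned like a random half of its equations. For incoherent matrices, this gives SKM a spectral rate whenever the leverage scores stay bounded away from $1/2$ from below. The constant $\frac12-\sqrt{\ell(1-\ell)}$ in the Hoffman bound is optimal, and in the worst case no choice of directions improves on a random one.

Our optimality statements concern the Hoffman constant. They do not measure the additional gain from a large sample size $\beta$, and they make no claim about the momentum step of ASKM. We do not know whether a well-chosen orientation gives a dimension-free bound for every $\ell<1/2$ without the incoherence hypothesis.
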